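\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\DeclareMathOperator{\Gr}{Graph}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Maximal product-stable classes of compact targets\\ for monotone extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which weakly compact targets in a separated dual system contain
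a point monotonically related to each monotone set whose domain lies in a
given weakly compact convex set. The pairing is assumed upper
semicontinuous on the target. Over a convex body in $\R^n$, a generic
target with this property is totally disconnected. The situation changes
for classes of such targets that, like the class in the Debrunner--Flor
theorem, are closed under products and contain the graph of the identity
on an interval. We find all maximal classes of this kind. They correspond
bijectively to the Morava $K$-theories, with rational and mod $p$
cohomology counted among them. Thus the Debrunner--Flor theorem has no
strongest product-stable form, and infinitely many of its maximal forms
cover targets whose ordinary cohomological degree vanishes over every
field. An example based on the Hopf map shows that the assumption about
the identity graph cannot be omitted.
\end{abstract}

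\section{Introduction}

Let $(X,Y,\langle\cdot,\cdot\rangle)$ be a real separated dual system. For
$G\subset X\times Y$ write
\[
G^{+}:=\{(x,y)\in X\times Y\mid \forall (u,v)\in G,\ \langle x-u,y-v\rangle\ge0\}.
\]
Let $K\subset X$ be weakly compact and convex, and let $S\subset K\times Y$
be a weakly compact set on which the pairing is upper semicontinuous. We say
that the target $S$ has the \emph{extension property} if
\begin{equation}\tag{EP}
G^{+}\cap S\neq\emptyset\quad\text{for every monotone }G\subset K\times Y.
\end{equation}
Our problem is to determine how large the class of targets can be in a
theorem with this conclusion.

Debrunner and Flor \cite{DF} and Browder \cite[Theorem 8]{Br} treated graphs
of continuous maps. The formulation with a general compact target is due to
Voisei \cite{V}. He obtained extensions into convex dissipative targets
\cite[Theorem 11]{V} and into graphs under a one-sided continuity assumption
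\cite[Theorem 25]{V}, and he gave a version for nonmonotone $G$
\cite[Theorem 31]{V}. In finite dimensions the Eilenberg--Montgomery theorem
\cite{EM} also handles targets with acyclic fibers over $K$. For a convex body
$K\subset\R^n$, all these compact targets share one feature: the projection
$S\to K$ has nonzero degree in ordinary \v Cech cohomology over some field.
The closest converse results known to us address other questions. Lassonde
\cite{L} characterized monotonicity of the comparison operator, and Ernst
and Th\'era \cite{ET} characterized the bounded linear operators on a Hilbert
space whose variational inequalities are solvable on all bounded closed convex
sets.

We first show that (EP) does not require a nonzero degree. Over a convex body,
a generic target with (EP) is totally disconnected (Theorem \ref{TD}).

Such targets behave badly in systems of coupled extension problems, where
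the target is a product. Continuous graphs form a class closed under products,
and so do convex dissipative targets. We therefore call a class of targets with
(EP) \emph{admissible} if it is closed under products and contains the segment
\[
\Delta:=\{(t,t)\mid -1\le t\le1\}\subset[-1,1]\times\R .
\]
Any generalization of the Debrunner--Flor theorem whose hypothesis on the
target passes to products defines an admissible class.

Our main result, Theorem \ref{MAIN}, lists the maximal admissible classes.
There is one for rational cohomology, one for mod $p$ cohomology for each prime
$p$, and one for each Morava $K$-theory $\mathbb K(p,h)$ with $1\le h<\infty$.
Every admissible class lies in one of them. Each class of the last kind contains
targets of ordinary degree zero over every field, all of whose powers have (EP).
No two of the maximal classes can be merged (Corollary \ref{EX}). The link with
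topology is Theorem \ref{ESS}: in finite dimensions, all products
$S\times\Delta^m$ have (EP) exactly when the projection of $S$ is nontrivial in
stable cohomotopy. Section \ref{SH} gives a target in $\R^4\times\R^4$ that
separates these conditions.

The proofs use resolvents, Baire's theorem, and two quoted results of stable
homotopy theory: the nilpotence theorem \cite{DHS,HS} and the existence of
Mitchell's complexes \cite{Mit}. The relation between essential maps and
coincidences, and the loss of coincidences in products, are familiar from
Holszty\'nski's universal maps \cite{Ho}. The overlapping pieces in Section
\ref{STD} follow the idea of the blenders of Bonatti and D\'\i az \cite{BD}.
A related passage from stabilized existence to a topological index occurs for
Nash equilibria in \cite{GW}.

\section{Preliminaries}

All dual systems are separated and carry their weak topologies; see
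\cite[Section 4]{V} for the passage to a separated quotient. Put
$c(x,y):=\langle x,y\rangle$. A subset of $X\times Y$ is \emph{monotone} if
$c(z-z')\ge0$ for any two of its points, and \emph{dissipative} if
$c(z-z')\le0$ for any two of its points. The projections are denoted by
$\Pr_X$ and $\Pr_Y$. A \emph{convex body} is a compact convex subset of $\R^n$,
$n\ge0$, with nonempty interior.

\begin{definition}
Let $K\subset X$ be nonempty, compact, and convex. A \emph{target over $K$} is a
compact set $S\subset K\times Y$ such that $c|_S$ is upper semicontinuous. The
set $K$ is part of the data. The target is \emph{Euclidean} if $X=Y=\R^n$ with
the usual pairing and $K$ is a convex body. A \emph{continuous graph} is the
graph of a continuous map from a convex body in $\R^n$ to $\R^n$.
\end{definition}

If $S,S'$ are targets over $K,K'$, then $S\times S'$ is a target over
$K\times K'$ in the dual system $(X\times X',Y\times Y')$, whose pairing is the
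sum of the two pairings.

For a convex body $K\subset\R^n$, let $\mathcal M(K)$ be the family of maximal
monotone subsets of $\R^n\times\R^n$ that are contained in $K\times\R^n$. Fix
$\lambda>0$. By Minty's theorem \cite{Min}, a monotone set $M$ is maximal if and
only if $(x,y)\mapsto\lambda x+y$ maps $M$ onto $\R^n$. In that case
\begin{equation}\label{res}
M=M^{+}=\{(J_\lambda w,\;w-\lambda J_\lambda w)\mid w\in\R^n\},
\end{equation}
where the resolvent $J_\lambda$ is $1/\lambda$-Lipschitz. The Debrunner--Flor
theorem says, in particular, that continuous graphs have (EP). Applied to
constant maps, it shows that every $M\in\mathcal M(K)$ has range $\R^n$.

\begin{lemma}\label{EU}
Let $S$ be a Euclidean target over $K\subset\R^n$.

\emph{(i)} $S$ has \emph{(EP)} if and only if it meets every
$M\in\mathcal M(K)$. In this case $\Pr_XS=K$.

\emph{(ii)} The targets over $K$ with \emph{(EP)} form a closed family in the
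Hausdorff metric.

\emph{(iii)} If $S$ has \emph{(EP)} and $B:\R^n\to\R^n$ is continuous and
monotone, then the target $\{(x,y-Bx)\mid (x,y)\in S\}$ has \emph{(EP)}.
\end{lemma}

\begin{proof}
Enlarge a given monotone $G\subset K\times\R^n$ to a set $M$ that is maximal
among the monotone subsets of $K\times\R^n$. By the Debrunner--Flor theorem, $M$
meets the graph of $x\mapsto w-x$ for every $w$. Hence $M\in\mathcal M(K)$.
Since $M=M^+\subset G^+$, the equivalence in (i) follows. For the last assertion
of (i), take $M=\{x\}\times\R^n$. Part (ii) holds because each $M$ is closed.
Part (iii) holds because $M+B\in\mathcal M(K)$, by the sum theorem \cite{Ro}.
\end{proof}

\section{The finite-dimensional sections of a target}

Let $S$ be a target over $K\subset X$. Let $P\subset\R^d$ be a convex body and
let $A:\R^d\to X$ be an injective affine map with $A(P)\subset K$. The adjoint
$L^*:Y\to\R^d$ of the linear part of $A$ is onto. We call the Euclidean target
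\[
A^*S:=\{(t,L^*y)\mid t\in P,\ (At,y)\in S\}
\]
over $P$ a \emph{section} of $S$. A section of a section is a section, and a
product of sections is a section of the product. Conversely,
\begin{equation}\label{secprod}
\text{each section of }S\times S'\text{ is a section of a product of sections of }S\text{ and }S'.
\end{equation}
To see this, parametrize the two projections of $A(P)$ by convex bodies.

\begin{lemma}\label{SEC}
A target has \emph{(EP)} if and only if all its sections have \emph{(EP)}.
\end{lemma}

\begin{proof}
Let $S$ have (EP) and let $M\in\mathcal M(P)$. The set
$G:=\{(At,v)\mid (t,L^*v)\in M\}$ is monotone and has range $Y$. Take
$(x,y)\in G^+\cap S$. If $x\notin A(P)$, there is $w\in Y$ with
$\langle x-u,w\rangle>0$ for all $u\in A(P)$. A point $(u,y+w)\in G$ then
contradicts $(x,y)\in G^+$. Thus $x=At$ with $t\in P$. As $L^*$ is onto,
$(t,L^*y)\in M^+=M$, so $A^*S$ meets $M$.

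Conversely, let $G\subset K\times Y$ be monotone; we may assume it is nonempty.
For a nonempty finite $G_0\subset G$, choose a section with
$A(P)=\operatorname{conv}\Pr_XG_0$. Its extension property, applied to the
monotone set $\{(t,L^*v)\mid (At,v)\in G_0\}$, gives $G_0^+\cap S\ne\emptyset$.
These sets are closed because $c|_S$ is upper semicontinuous. By compactness,
their intersection $G^+\cap S$ is nonempty.
\end{proof}

As a first application, we show that dissipative factors preserve the extension
property.

\begin{proposition}\label{DIS}
If the targets $S$ and $D$ have \emph{(EP)} and $D$ is dissipative, then
$S\times D$ has \emph{(EP)}.
\end{proposition}

\begin{proof}
Sections of $D$ are dissipative. By (\ref{secprod}) and Lemma \ref{SEC}, we may
assume that $S,D$ are Euclidean, over $K,K'$. Let $M\in\mathcal M(K\times K')$.
For each $w$, the set
\[
M_w:=\{z'\mid \exists x,\ ((x,w-x),z')\in M\}
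\]
is monotone. By (\ref{res}) and Minty's theorem it belongs to $\mathcal M(K')$,
so it meets $D$. It follows that
$M':=\{z\mid\exists z'\in D,\ (z,z')\in M\}$ contains a point $(x,w-x)$ for every
$w$. The set $M'$ is monotone because $D$ is dissipative. Hence
$M'\in\mathcal M(K)$, so $M'$ meets $S$, and $M$ meets $S\times D$.
\end{proof}

\section{Totally disconnected targets}\label{STD}

By Lemma \ref{EU}(i), a target with (EP) over a convex body $K\subset\R^n$
satisfies $\mathcal H^n(S)\ge\vol K$, where $\mathcal H^n$ is the normalized
Hausdorff measure. Totally disconnected targets can approach this bound.

\begin{theorem}\label{TD}
Let $K\subset\R^n$ be a convex body, $n\ge1$. Let $\mathcal E$ be the complete
metric space of targets over $K$ with \emph{(EP)}, under the Hausdorff metric.

\emph{(i)} The totally disconnected sets of Hausdorff dimension $n$ are residual
in $\mathcal E$.

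\emph{(ii)} For every $V>\vol K$, some totally disconnected $S\in\mathcal E$
satisfies $\mathcal H^n(S)\le V$.
\end{theorem}

\begin{proof}
For a fixed $\lambda>0$, a \emph{plate} is a set
$\Pi(w,A):=\{(x,w-\lambda x)\mid x\in A\}$ with $A\subset K$ compact. Plates with
different $w$ are disjoint.

Suppose that $S\in\mathcal E$ is a finite union of nonempty compact sets $S_j$,
and that $|\lambda x+y-w_j|\le\lambda\delta$ on $S_j$. Let $A_j$ be the closed
$\delta$-neighborhood of $\Pr_XS_j$ in $K$. Then
\begin{equation}\label{plates}
S':=\bigcup\nolimits_j\Pi(w_j,A_j)\in\mathcal E .
\end{equation}
Indeed, any $M\in\mathcal M(K)$ contains a point $(x,y)$ of some $S_j$. We have
$x=J_\lambda(\lambda x+y)$, so $x':=J_\lambda w_j$ satisfies $|x'-x|\le\delta$.
Hence $(x',w_j-\lambda x')\in M\cap\Pi(w_j,A_j)$.

Let $\mathcal U_m$ be the open family of those $S\in\mathcal E$ that can be
covered by finitely many disjoint open sets of diameter less than $1/m$. The
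members of $\bigcap_m\mathcal U_m$ are totally disconnected.

(i) Take $\lambda=1$ and pieces $S_j$ of diameter less than $\delta/2$. The $w_j$
can then be chosen distinct. Both the diameters of the plates in (\ref{plates})
and the distance from $S'$ to $S$ are $O(\delta)$. Moreover,
$\mathcal H^n(S')<\infty$. Therefore the members of $\mathcal U_m$ whose
$(n+1/m)$-dimensional Hausdorff content is less than $1/m$ form a dense open
subset of $\mathcal E$. Intersect these subsets over $m$.

(ii) Choose $\lambda$ so that $\theta:=(1+\lambda^2)^{n/2}$ satisfies
$\theta\vol K<V$. Let $\mathcal F$ consist of the members of $\mathcal E$ that are
finite unions of plates with $\theta\sum_j\vol A_j<V$. It contains $\Pi(0,K)$, and
its members have $\mathcal H^n<V$.

Given a member of $\mathcal F$, cut its plates along a fine cubical grid in $x$.
Apply (\ref{plates}) to the pieces, with distinct $w_j$ very close to the original
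ones. As $\delta\to0$, the sum of the volumes tends to its original value. Thus
$\mathcal U_m\cap\mathcal F$ is dense in $\overline{\mathcal F}$.

The compact sets that have an open cover by sets of diameter less than $1/m$, with
$n$-dimensional Hausdorff sum less than $V$, form an open family containing
$\mathcal F$. Baire's theorem in $\overline{\mathcal F}\subset\mathcal E$ gives a
set that belongs to all these families and to all $\mathcal U_m$.
\end{proof}

\section{A topological criterion for extension into products}

For a Euclidean target $S$ over $K\subset\R^n$, put
$\partial S:=S\cap(\partial K\times\R^n)$. The projection induces a pointed map
\[
\pi_S:S/\partial S\longrightarrow K/\partial K\cong\Sp^n .
\]
As usual, collapsing the empty set means adding a base point. We have
\begin{equation}\label{smash}
\pi_{S\times S'}=\pi_S\wedge\pi_{S'} .
\end{equation}
For a continuous graph, $\pi_S$ is a homeomorphism. Multiplying a target by a
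continuous graph therefore suspends its projection.

\begin{definition}
A Euclidean target $S$ is \emph{essential} if no suspension $\Sigma^m\pi_S$,
$m\ge0$, is null-homotopic.
\end{definition}

Part (i) of the next lemma is the classical coincidence argument. Part (ii) is
the conclusion of \cite[Theorem 31]{V}, for essential targets in place of graphs.

\begin{lemma}\label{CO}
Let $S$ be an essential Euclidean target over $K\subset\R^n$.

\emph{(i)} For every continuous $g:S\to K$ there is $(x,y)\in S$ with $g(x,y)=x$.

\emph{(ii)} Let $G\subset\R^n\times\R^n$ be any set such that
$G^+\cap(K\times\{y\})\ne\emptyset$ for all $y\in\Pr_YS$. Then
$G^+\cap S\neq\emptyset$. In particular, $S$ has \emph{(EP)}.
\end{lemma}

\begin{proof}
Write $s=(x,y)$ for points of $S$.

(i) Suppose that $g(s)\ne x$ on $S$. After moving $g$ slightly toward an interior
point, we may assume $g(S)\subset\inte K$. The ray from $g(s)$ through $x$ meets
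$\partial K$ at a point $r(s)$ that depends continuously on $s$, and $r(s)=x$ on
$\partial S$. The segments from $x$ to $r(s)$ give a null-homotopy of $\pi_S$, a
contradiction.

(ii) Suppose that $G^+\cap S=\emptyset$. By compactness, there are finitely many
$(u_j,v_j)\in G$ and a partition of unity $(\rho_j)$ on $S$ such that
$\sum_j\rho_j(s)\langle x-u_j,y-v_j\rangle<0$ on $S$. Put
$v(s):=\sum_j\rho_j(s)v_j$. Apply (i) to the metric projection of $x+y-v(s)$ onto
$K$. We obtain $s\in S$ with $\langle\kappa-x,y-v(s)\rangle\le0$ for all
$\kappa\in K$. However, if $(\kappa,y)\in G^+$, then
\[
\langle\kappa-x,y-v(s)\rangle
=\sum_j\rho_j(s)\bigl(\langle\kappa-u_j,y-v_j\rangle-\langle x-u_j,y-v_j\rangle\bigr)>0,
\]
a contradiction. Finally, every monotone $G\subset K\times\R^n$ satisfies the
hypothesis, because $K\times\{y\}$ has (EP).
\end{proof}

\begin{theorem}\label{ESS}
Let $S$ be a Euclidean target. Let $f$ be a Lipschitz map from a convex body in
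$\R^d$ to $\R^d$ whose graph is not dissipative; for instance, $\Gr f=\Delta$. The
following are equivalent.

\emph{(i)} $S$ is essential.

\emph{(ii)} The product of $S$ with every continuous graph has \emph{(EP)}.

\emph{(iii)} $S\times(\Gr f)^m$ has \emph{(EP)} for every $m\ge1$.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii) follows from (\ref{smash}) and Lemma \ref{CO}, and
(ii) $\Rightarrow$ (iii) is clear.

\medskip
(iii) $\Rightarrow$ (ii). Let $h:Q\to\R^l$ be continuous on a convex body
$Q\subset\R^l$. By Lemma \ref{EU}(ii), we may assume that $h$ is the restriction
of a $\Lambda$-Lipschitz map on $\R^l$, with $\Lambda>0$.

Choose $u$ and $u+e$ in the domain of $f$ such that
$\phi(t):=\langle e,f(u+te)\rangle$ satisfies $\phi(1)>\phi(0)$. Since $\phi$ is
Lipschitz, it has a derivative $\mu:=\phi'(t_0)>0$ at some $t_0\in(0,1)$. For a
large integer $N$, put $\lambda:=(\Lambda/(\mu N))^{1/2}$. Send $a\in Q$ to the
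list of points $u+(t_0+\lambda a_i)e$, $1\le i\le l$, each repeated $N$ times.
This exhibits $S\times\Gr h_N$ as a section of $S\times(\Gr f)^{lN}$, where
\[
h_N(a)_i=N\lambda\,\phi(t_0+\lambda a_i)=N\lambda\,\phi(t_0)+\Lambda a_i+o(1)
\]
uniformly on $Q$ as $N\to\infty$. By Lemma \ref{SEC}, this section has (EP).

The map $B_N(a):=N\lambda\phi(t_0)(1,\dots,1)+\Lambda a-h(a)$ is continuous and
monotone on $\R^l$. By Lemma \ref{EU}(iii), $S\times\Gr(h_N-B_N)$ has (EP). Since
$h_N-B_N\to h$ uniformly on $Q$, Lemma \ref{EU}(ii) shows that $S\times\Gr h$ has
(EP).

\medskip
(ii) $\Rightarrow$ (i). Suppose that $S$ satisfies (ii) and is not essential.
Multiplication by the graph of the zero map on a cube preserves (ii). We may
therefore assume that $n\ge1$ and that $\pi_S$ itself is null-homotopic. After a
translation, $0\in\inte K$.

We first turn the null-homotopy into a map without coincidences. Let $\gamma$ be
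the gauge of $K$, and let $q(x)\in\Sp^n$ be the unit vector in the direction
\[
\bigl((1-\gamma(x))x,\ 2\gamma(x)-1\bigr)\in\R^n\times\R .
\]
The map $q$ induces a homeomorphism $K/\partial K\to\Sp^n$ with base point
$(0,1)$. Hence there is a continuous $\Phi:S\times[-1,1]\to\Sp^n$ such that
$\Phi(x,y,-1)=q(x)$, and $\Phi(x,y,t)=(0,1)$ whenever $t=1$ or $x\in\partial K$.

Identify $S\times[-1,1]$ with the target $S_1:=S\times([-1,1]\times\{0\})$ over
$K_1:=K\times[-1,1]$, and write $\xi=(x,t)$. On $\partial S_1$ the segment
$[\Phi,\xi]$ avoids $0$. Indeed, if $x\ne0$, the first component of $\Phi$ is a
nonnegative multiple of $x$; if $x=0$, then $\Phi=\xi=(0,\pm1)$.

Choose a continuous $\chi:S_1\to[0,1]$ that equals $1$ near $\partial S_1$ and
vanishes on the compact set where $0\in[\Phi,\xi]$. Then
$\Psi:=(1-\chi)\Phi+\chi\xi$ has no zero and equals $\xi$ near $\partial S_1$. For
small $\varepsilon>0$, the map $g:=\xi-\varepsilon\Psi$ sends $S_1$ into
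$\inte K_1$ and never equals $\xi$.

Rename $(K_1,S_1)$ as $(K,S)$, and its dimension as $n$. Extend $g$ by Tietze's
theorem, and project onto a compact convex subset of $\inte K$ containing $g(S)$.
We obtain a continuous map
\begin{equation}\label{free}
g:K\times\R^n\to\inte K,\qquad g(x,y)\neq x\quad\text{for all }(x,y)\in S.
\end{equation}

Next we encode $g$ in a continuous graph. Let $B$ be a closed ball whose interior
contains $\Pr_YS$, and define
\[
h(x,a):=\bigl(-a,\ x-g(x,a)\bigr),\qquad (x,a)\in K\times B .
\]
The section of $S\times\Gr h$ along $(x,a)\mapsto(x,x,a)$ is
\[
\bigl\{\bigl((x,a),\,(y-a,\ x-g(x,a))\bigr)\mid (x,y)\in S,\ a\in B\bigr\}.
\]
It has (EP). Using the monotone set $(K\times B)\times\{0\}$, we find
$(x,y)\in S$ and $a\in B$ such that
\[
\forall(u,b)\in K\times B,\quad
\langle x-u,y-a\rangle+\langle a-b,x-g(x,a)\rangle\ge0 .
\]
The left side is affine in $(u,b)$ and vanishes at the interior point
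$(g(x,a),y)$. It is therefore constant. This gives $a=y$ and $x=g(x,y)$, contrary
to (\ref{free}).
\end{proof}

\begin{corollary}
Let $f$ be a Lipschitz map from a convex body in $\R^d$ to $\R^d$. Multiplication
by $\Gr f$ preserves \emph{(EP)} for all targets if and only if $\Gr f$ is
dissipative.
\end{corollary}

\begin{proof}
Sufficiency is Proposition \ref{DIS}. For necessity, take a totally disconnected
$S$ from Theorem \ref{TD} and split it into finitely many small relatively clopen
pieces. On each piece, let $g$ be a constant point of $K$ outside the projection
of that piece. By Lemma \ref{CO}(i), $S$ is not essential. If $\Gr f$ is not
dissipative, Theorem \ref{ESS} shows that some $S\times(\Gr f)^m$ lacks (EP).
\end{proof}

\section{The maximal admissible classes}

Let $\mathcal T$ consist of rational cohomology $H\mathbb Q$ and the Morava
$K$-theories $\mathbb K(p,h)$, where $p$ is prime, $1\le h\le\infty$, and
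$\mathbb K(p,\infty)$ is mod $p$ cohomology. We use the following facts; \cite{Ra}
is a general reference.

\begin{itemize}
\item[(H1)] The coefficient ring of each $E\in\mathcal T$ is a graded field. For
$\mathbb K(p,h)$ with $h<\infty$ it is $\mathbb F_p[v,v^{-1}]$, where
$|v|=2p^h-2$. On finite spectra, $E$ has a K\"unneth isomorphism, and
$E$-cohomology is dual to $E$-homology.

\item[(H2)] Let $\alpha$ be a map from a finite spectrum to a $p$-local spectrum.
If $\alpha$ induces zero in $H\mathbb Q$-homology and in $\mathbb K(p,h)$-homology
for all $1\le h\le\infty$, then some smash power of $\alpha$ is null
\cite[Theorem 3]{HS}.

\item[(H3)] For every prime $p$ and $1\le h<\infty$, there is a finite spectrum
$F$ such that, for $E\in\mathcal T$, we have $E_*F\neq0$ exactly when
$E=\mathbb K(p,h')$ with $h\le h'\le\infty$ \cite{Mit,Ra}.
\end{itemize}

Identify $\mathcal T$ with a compact subset of the plane through
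\[
H\mathbb Q\mapsto(0,0),\qquad \mathbb K(p,h)\mapsto\Bigl(\frac1p,\frac1{ph}\Bigr).
\]
This gives the constructible topology of the space studied in \cite{Ba}. The
points $\mathbb K(p,h)$ with $h<\infty$ are isolated.

We extend each $E$ to pointed compact metric spaces by the \v Cech construction.
Such a space $W$ is an inverse limit of pointed finite polyhedra $W_j$, and
$\check E^*(W):=\varinjlim\tilde E^*(W_j)$. Every pointed map from $W$ to a sphere
factors up to homotopy through some $W_j$; see \cite{MS}. For a Euclidean target
$S$ over $K\subset\R^n$, let $\deg_ES\in\check E^n(S/\partial S)$ be the pullback
under $\pi_S$ of the generator of $\tilde E^n(\Sp^n)$. Define
\[
\supp S:=\{E\in\mathcal T\mid\deg_ES\neq0\}.
\]
Similarly, for a map $\alpha$ from a finite complex or finite spectrum to a
sphere, $\supp\alpha$ is the set of $E$ in which $\alpha$ induces a nonzero map.

Every map $\alpha:W\to\Sp^{d-1}$ from a finite polyhedron is stably realized by a
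target. Embed $W$ in some $\R^{d+l}$, let $B^d$ be the unit ball, and put
\begin{equation}\label{cone}
T_\alpha:=\bigl\{\bigl((t\alpha(w),b),\ tw\bigr)\mid
0\le t\le1,\ w\in W,\ b\in[-1,1]^l\bigr\}.
\end{equation}
This is a target over $B^d\times[-1,1]^l$. It is homeomorphic to the product of
the cone over $W$ with $[-1,1]^l$, and $\partial T_\alpha$ is the part where $t=1$
or $b$ is on the boundary of the cube. Hence $\pi_{T_\alpha}$ is
$\Sigma^{l+1}\alpha$, up to homotopy equivalences.

\begin{lemma}\label{SUP}
Let $S,S'$ be Euclidean targets.

\emph{(i)} The set $\supp S$ is closed, and
$\supp(S\times S')=\supp S\cap\supp S'$. Continuous graphs have support
$\mathcal T$.

\emph{(ii)} If $\supp S\neq\emptyset$, then $S$ is essential. If
$\supp S=\emptyset$, then $S^k\times\Delta^m$ lacks \emph{(EP)} for some
$k,m\ge1$.

\emph{(iii)} If $C\subset\mathcal T$ is closed and $E\in\mathcal T\setminus C$,
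then some Euclidean target $T$ satisfies $E\in\supp T$ and
$C\cap\supp T=\emptyset$.
\end{lemma}

\begin{proof}
(i) For a finite complex $W$, the dimension of $\tilde E^*(W)$ over the
coefficient field is a locally constant function of $E\in\mathcal T$. Indeed, when
$2p^h-1>\dim W$, the Atiyah--Hirzebruch spectral sequence collapses, so the
dimension for $\mathbb K(p,h)$ equals the dimension for mod $p$ cohomology. For
large $p$, the latter equals the rational dimension.

Let $\alpha:W\to\Sp^n$ have mapping cone $C_\alpha$. The long exact sequence shows
that $\dim\tilde E^*(C_\alpha)-\dim\tilde E^*(W)$ equals $-1$ if
$E\in\supp\alpha$, and equals $1$ otherwise. Thus $\supp\alpha$ is closed.

Write $S/\partial S=\varprojlim W_j$ and represent $\pi_S$ by compatible maps
$\alpha_j:W_j\to\Sp^n$, for large $j$. The sets $\supp\alpha_j$ decrease, and
\begin{equation}\label{cap}
\supp S=\bigcap\nolimits_j\supp\alpha_j .
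\end{equation}
Hence $\supp S$ is closed. Smash products commute with these inverse limits, so
the product formula follows from (\ref{smash}), (\ref{cap}), and the K\"unneth
isomorphism. The assertion about graphs holds because their projections are
homeomorphisms.

(ii) A nonzero degree stays nonzero under suspension, which proves the first
assertion. Now let $\supp S=\emptyset$. By (\ref{cap}) and compactness of
$\mathcal T$, some $\alpha=\alpha_j$ has empty support. Since $\alpha$ vanishes in
rational cohomology, its stable class has finite order $N$. The integer $N$ also
annihilates every $\alpha^{\wedge k}$. By (H1) and (H2), for large $k$ the class
$\alpha^{\wedge k}$ vanishes after localization at each prime dividing $N$. It is
therefore stably null. By (\ref{smash}), $S^k$ is not essential. Apply Theorem
\ref{ESS}.

(iii) Let $E'\in C$. By (H3), there is a finite spectrum $F$ such that exactly one
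of $E_*F$ and $E'_*F$ vanishes. Let $DF$ be its Spanier--Whitehead dual. By (H1),
the evaluation $DF\wedge F\to\Sp^0$ and the coevaluation $\Sp^0\to F\wedge DF$ are
nonzero precisely in the theories that do not vanish on $F$. By exactness, the map
to $\Sp^0$ from the homotopy fiber of the coevaluation is nonzero precisely in the
other theories.

We thus have two maps to $\Sp^0$ with complementary supports, and one of these
supports contains $E$ but not $E'$. A suspension of the corresponding map is
represented by a map from a finite polyhedron to a sphere. By (\ref{cone}), there
is a target $T_{E'}$ with the same support. Finitely many of the open sets
$\mathcal T\setminus\supp T_{E'}$ cover $C$. Let $T$ be the product of these
targets and $\Delta$.
\end{proof}

We now return to arbitrary separated dual systems. For $E\in\mathcal T$, let
$\mathcal C_E$ be the class of targets all of whose sections have nonzero
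$E$-degree. Recall that a class of targets is admissible if its members have (EP),
it is closed under products, and it contains $\Delta$.

\begin{theorem}\label{MAIN}
The classes $\mathcal C_E$, $E\in\mathcal T$, are distinct and are exactly the
maximal admissible classes. Every admissible class is contained in one of them.
Moreover:

\emph{(i)} A Euclidean target $S$ belongs to $\mathcal C_E$ if and only if
$\deg_ES\ne0$.

\emph{(ii)} Each $\mathcal C_E$ contains every target over $K$ that is the graph
of a map $K\to Y$, and every dissipative target with \emph{(EP)}.
\end{theorem}

\begin{proof}
We begin with an observation. Let $S'$ be Euclidean with $E\notin\supp S'$. By
Lemma \ref{SUP}(iii) with $C=\supp S'$, followed by parts (i) and (ii) of that
lemma, there are a Euclidean target $T$ and $k,m\ge1$ such that
\begin{equation}\label{test}
E\in\supp T\quad\text{and}\quad(S'\times T)^k\times\Delta^m\ \text{lacks (EP)}.
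\end{equation}

(i) A Euclidean target is a section of itself, which gives necessity. Suppose that
$E\in\supp S$ and that a section $S'$ of $S$ has $E\notin\supp S'$. Take $T,k,m$
as in (\ref{test}). The target $(S\times T)^k\times\Delta^m$ has $E$ in its
support, so it has (EP) by Lemmas \ref{SUP} and \ref{CO}. Its section in
(\ref{test}) lacks (EP), contrary to Lemma \ref{SEC}.

(ii) The sections of a graph are compact graphs, hence continuous graphs. If $S'$
is a section of a dissipative target with (EP), then $S'$ is dissipative and has
(EP). Since $T^k\times\Delta^m$ has (EP) whenever $E\in\supp T$, Proposition
\ref{DIS} rules out (\ref{test}). Thus $E\in\supp S'$.

Next, $\mathcal C_E$ is admissible. Its members have (EP) by Lemmas \ref{SUP}(ii),
\ref{CO}, and \ref{SEC}. It contains $\Delta$ by (ii). It is closed under products
by (\ref{secprod}), Lemma \ref{SUP}(i), and (i).

Now let $\mathcal C$ be any admissible class, and let $S_1,\dots,S_r$ be sections
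of members of $\mathcal C$. For all $k,m\ge1$, the target
$(S_1\times\dots\times S_r)^k\times\Delta^m$ is a section of a member of
$\mathcal C$, so it has (EP). Lemma \ref{SUP} gives
\[
\supp S_1\cap\dots\cap\supp S_r\neq\emptyset .
\]
The supports are closed and $\mathcal T$ is compact. Hence some $E$ lies in the
supports of all sections of all members of $\mathcal C$. This means that
$\mathcal C\subset\mathcal C_E$.

Finally, Lemma \ref{SUP}(iii) and (i) show that
$\mathcal C_E\subset\mathcal C_{E'}$ only when $E=E'$. The classes are therefore
distinct and maximal.
\end{proof}

\begin{corollary}\label{EX}
\emph{(i)} For every prime $p$ and $1\le h<\infty$, there is a Euclidean target
with support $\{\mathbb K(p,h)\}$. Its degree in ordinary \v Cech cohomology
vanishes over every field. Nevertheless, all its powers, and their products with
continuous graphs, have \emph{(EP)}.

\emph{(ii)} If $E\neq E'$, there are Euclidean targets $S\in\mathcal C_E$ and
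$S'\in\mathcal C_{E'}$ such that $S\times S'$ lacks \emph{(EP)}.
\end{corollary}

\begin{proof}
(i) Apply Lemma \ref{SUP}(iii) to the complement of the isolated point
$\mathbb K(p,h)$, and use Theorem \ref{MAIN}. The degree over any field is the
image of the degree over its prime field.

(ii) By Lemma \ref{SUP}(iii), choose $T$ whose support contains $E$ but not $E'$.
Then choose $T'$ whose support contains $E'$ and is disjoint from $\supp T$. Some
$(T\times T')^k\times\Delta^m$ lacks (EP). Take $S=T^k\times\Delta^m$ and
$S'=(T')^k$.
\end{proof}

\begin{remark}
By Theorem \ref{MAIN}(ii), every maximal class contains the weakly compact convex
dissipative targets with $\Pr_XS=K$, which have (EP) by \cite[Theorem 11]{V}. The
Euclidean members of any admissible class are essential. By Lemma \ref{CO}(ii),
they also satisfy the extension theorem for nonmonotone comparison sets.
\end{remark}

\section{A Hopf target with a threshold at the fourth power}\label{SH}

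The following example shows that an essential target can have empty support. It
also shows that Theorem \ref{MAIN} needs the requirement that an admissible class
contain $\Delta$.

\begin{example}
Let $\eta:\Sp^3\to\Sp^2$ be the Hopf map,
$\eta(w_1,w_2)=(2w_1\overline{w_2},\,|w_1|^2-|w_2|^2)$, where
$\Sp^3\subset\mathbb C^2=\R^4$. On $K:=B^3\times[-1,1]\subset\R^4$ define
\[
F(u,b):=\bigl\{\tfrac12tw\mid 0\le t\le 1,\ w\in\Sp^3,\ t\eta(w)=u\bigr\},
\]
and let $H:=\{(x,z-x)\mid x\in K,\ z\in F(x)\}$.
\end{example}

\noindent\textbf{Fact 1.} $H^k$ has (EP) for every $k\ge1$.

\begin{proof}
For $w,w'\in\Sp^3$, let $\rho$ be the modulus of their Hermitian product. Then
$\langle\eta(w),\eta(w')\rangle=2\rho^2-1\le\rho$. Multiplying $w'$ by a complex
number of modulus one leaves $\eta(w')$ unchanged, and we can choose that number
so that $\langle w,w'\rangle=\rho$. With this choice,
\[
|tw-t'w'|\le|t\eta(w)-t'\eta(w')|\qquad(t,t'\ge0).
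\]
Hence $F$ has nonempty compact values and is $\frac12$-Lipschitz in the Hausdorff
metric. The same holds for the product map
$F_k(x_1,\dots,x_k):=F(x_1)\times\dots\times F(x_k)$ on $K^k$.

Let $M\in\mathcal M(K^k)$ have resolvent $J_1$. Nadler's theorem \cite{N} states
that a Hausdorff contraction with nonempty closed bounded values on a complete
metric space has a fixed point. It gives $z\in F_k(J_1z)$. Then
$(J_1z,\,z-J_1z)\in M\cap H^k$.
\end{proof}

\noindent\textbf{Fact 2.} If $1\le k\le3$, then $H^k\times\Delta^m$ has (EP) for
every $m$. There is $m_0$ such that $H^k\times\Delta^m$ lacks (EP) whenever
$k\ge4$ and $m\ge m_0$.

\begin{proof}
The target $H$ is the image of $T_\eta$ from (\ref{cone}), with $l=1$, under
$(x,y)\mapsto(x,\frac12y-x)$. This homeomorphism commutes with the projection. By
(\ref{smash}), $\pi_{H^k}$ represents $\eta^k$ in the stable homotopy groups of
spheres. It is classical that $\eta^3\neq0$ and $\eta^4=0$ \cite{T}. Theorem
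\ref{ESS} gives the first assertion, and also an $m_0$ for which
$H^4\times\Delta^{m_0}$ lacks (EP). For $k\ge4$ and $m\ge m_0$, this target is the
section of $H^k\times\Delta^m$ obtained by fixing the remaining variables. Apply
Lemma \ref{SEC}.
\end{proof}

\begin{remark}
The powers of $H$ form a class of targets with (EP) that is closed under products.
By Fact 2, this class lies in no $\mathcal C_E$. Thus no extension theorem with a
product-stable hypothesis covers both the continuous graphs and all targets of the
form $\Gr(F-\mathrm{id})$, where $F$ is a contraction with nonempty compact
values.
\end{remark}

\end{document}
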